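# ESTIMATING THE GAP FUNCTION AND THE PARETO FRONT FROM FEWER SAMPLES THAN VARIABLES FOR CONVEX GENERALIZED LINEAR OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study stochastic multiobjective problems on the Euclidean unit ball of $\mathbb R^n$. Each of the $m$ objectives is the expectation of a convex Lipschitz function of a fixed number of random linear forms with uniformly subexponential marginals. The distribution is otherwise unknown. In the worst case, finding a point with a small gap requires a sample size of order at least $n$, and so does the sample average approximation of the gap function. We prove that the gap at a given point, and the whole Pareto front, can nevertheless be estimated to any fixed accuracy $\varepsilon$ from $O(n^{1-\gamma}(\log 2m)^{\gamma}+\log 2m)$ samples, where $\gamma>0$ is independent of $n$ and $m$. For small $\varepsilon$, therefore, $o(n)$ samples suffice exactly when $\log m=o(n)$. The best exponent $\gamma$ is exponentially small in a power of $1/\varepsilon$. If stretched exponential tails are allowed, no positive exponent exists for small $\varepsilon$.

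**Key words:** *stochastic multiobjective optimization, gap function, Pareto front, sample complexity, analytic continuation*

**Mathematics Subject Classification:** *90C15, 90C29, 62C20*

## 1 Introduction

Decisions in finance, logistics and machine learning are often judged by several expected costs, whose distribution is known only through data. Besides finding a good decision, one then wants to know how far a proposed decision is from Pareto optimality, and which trade-offs are attainable at all.

We consider the problem

$$\min_{x\in X}\ F(x)=(\mathbb E[f_1(x,\xi)],\dots,\mathbb E[f_m(x,\xi)]),\tag{1.1}$$

where $X$ is the Euclidean unit ball of $\mathbb R^n$, and $N$ independent copies of $\xi$ are observed. The first question is answered by the gap function [11, 15]

$$\theta(x)=\max_{y\in X}\min_{1\le i\le m}\{F_i(x)-F_i(y)\},\tag{1.2}$$

which is nonnegative on $X$ and vanishes exactly at the weakly Pareto optimal points. The second is answered by the upper image $\mathcal U=F(X)+\mathbb R^m_+$, whose minimal points form the Pareto front. By estimating the front we mean estimating $\mathcal U$ in the Hausdorff distance of the maximum norm.

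The usual approach is sample average approximation. Fliege and Xu [5] analyze its efficient solutions. Zhao, Chen and Yang [16] insert sample averages in (1.2), prove that the resulting function $\theta_N$ converges uniformly, and derive rates for fixed $n$ and $m$. For one objective, $\theta_N$ is the gap estimator of Mak, Morton and Wood [12]. Súkeník and Lampert [14] transfer generalization bounds from single objectives to Pareto sets, and Li, Wang and Chen [10] bound a Pareto stationarity residual. Sample size bounds for convex problems, such as [3], scale with the Lipschitz moduli of the sampled functions. These moduli are of order $\sqrt n$ when the data have $n$ coordinates of unit size. In that situation $\theta_N$ can diverge for $N=o(n)$, and no method can guarantee an approximate solution (Proposition 5.1).

This leaves open whether the gap can be *evaluated* when the problem cannot be *solved*. The closest earlier work is by Kong and Valiant [7]. They estimate the optimal least squares risk from a sample sublinear in the dimension, by combining polynomial approximation with unbiased moment estimators, and they treat a logistic model with Gaussian covariates. Related results for contextual bandits with linear reward models are in [6, 9]. These works rely on an explicit formula for the optimizer or on a correctly specified model. A general convex loss under an unknown distribution offers neither.

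In this paper we treat arbitrary convex Lipschitz losses of $r$ random linear forms with subexponential marginals, as specified in (A1)–(A2) below. For this class we prove the following.

- The gap at a given point and the whole front can be estimated within $\varepsilon$ from $C(n^{1-\gamma}(\log 2m)^\gamma+\log 2m)$ samples, where $C=C(r,\varepsilon)$ and $\gamma\ge\exp(-O(r^2\varepsilon^{-4}))$ (Theorem 4.3). To our knowledge, a sublinear bound for this class is new even when $m=1$.
- For small $\varepsilon$, no estimator achieves an exponent $\gamma>2^{-\varepsilon^{-1/6}}$ (Theorem 5.3). For least squares, by contrast, [7] obtains an exponent polynomial in $\varepsilon$.
- If the exponential tails are weakened to $\exp(-t^\beta)$ with any $\beta<1$, then $n^{1-o(1)}$ samples are necessary for small $\varepsilon$ (Theorem 5.4).

The upper bound rests on two facts. First, convexity makes a smoothed and regularized optimal value holomorphic in the regularization parameter, on a domain independent of $n$. Second, its Taylor coefficients have estimators that concentrate exponentially at sublinear sample sizes. We borrow the extrapolation device from Barvinok [1], the tree expansion from Butcher [2], and the use of unbiased moment estimators from [7]. The lower bounds combine the hidden-direction distributions of [4] with a chain in the spirit of Nemirovski [13].

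## 2 Reformulation of the Gap Function

We write $\|\cdot\|$ for the Euclidean or Hermitian norm, $\|\cdot\|_F$ for the Frobenius norm, $\Delta$ for the unit simplex of $\mathbb R^m$, and $\mathbf 1=(1,\dots,1)$. The $k$th derivative of $g$ is the multilinear form $D^kg(x)[u_1,\dots,u_k]$. With one free slot, marked by a dot, it is identified with a vector.

We use the following assumptions for $i=1,\dots,m$.

**(A1)** $f_i(x,\xi)=\ell_i(A_i(\xi)x,\xi)$, where $A_i(\xi)\in\mathbb R^{r\times n}$ and $\ell_i$ are measurable, and $\ell_i(\cdot,\xi)$ is convex and $1$-Lipschitz on $\mathbb R^r$ with $\ell_i(0,\xi)=0$.

**(A2)** $\mathbb E\exp(\|A_i(\xi)u\|)\le2$ for every unit vector $u\in\mathbb R^n$.

An observation reveals all $A_i(\xi)$ and $\ell_i(\cdot,\xi)$, which may be dependent in any way. The normalization at $0$ leaves $\theta$ unchanged and only translates $\mathcal U$. After scaling, (A1) covers logistic, hinge and quantile losses, newsvendor costs with features, and portfolio shortfalls. Likewise, (A2) covers subgaussian rows and log-concave rows with a bounded second moment matrix. It implies

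$$\mathbb E\|A_i(\xi)u\|^k\le k!\,\|u\|^k,\qquad k=1,2,\dots\tag{2.1}$$

For $\lambda\in\Delta$, let $V(\lambda)=\min_{y\in X}\lambda^\top F(y)$.

**Lemma 2.1.** *Under (A1)–(A2),*

$$\theta(x)=\min_{\lambda\in\Delta}\{\lambda^\top F(x)-V(\lambda)\},\qquad \mathcal U=\{z:\lambda^\top z\ge V(\lambda)\ \text{for all }\lambda\in\Delta\}.$$

*Proof.* The first identity follows from the minimax theorem. The second follows by separation, since $\mathcal U$ is closed, convex and stable under addition of $\mathbb R^m_+$. □

It thus suffices to estimate $V$ uniformly, and the user need not choose a weight. Until the end of Section 4, fix $\varepsilon\in(0,1)$ and put

$$\varepsilon_1=\varepsilon/5,\qquad S=1/\varepsilon_1,\qquad \omega=4r/\varepsilon_1 .$$

**Lemma 2.2.** *Each loss $\ell$ as in (A1) has a smooth convex approximation $\tilde\ell$ with $\tilde\ell(0)=0$, $|\tilde\ell-\ell|\le\varepsilon_1$ and*

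$$|D^k\tilde\ell(t)[u_1,\dots,u_k]|\le\omega^{k-1}\prod_j\|u_j\|,\qquad k\ge1.\tag{2.2}$$

*Proof.* The density $\frac3{2\pi}(\sin t/t)^4$ has mean $0$ and variance $3/4$, and its Fourier transform is supported in $[-4,4]$. Let $W$ be $\varepsilon_1r^{-1/2}$ times a vector of $r$ independent variables with this density, and set $\tilde\ell(t)=\mathbb E\ell(t+W)-\mathbb E\ell(W)$. This function is convex. Jensen's inequality and the Lipschitz property give $0\le\mathbb E\ell(t+W)-\ell(t)\le\varepsilon_1$, so $|\tilde\ell-\ell|\le\varepsilon_1$.

Each derivative $\partial_u\tilde\ell$ is bounded by $\|u\|$ and has spectrum in the ball of radius $\omega$. Bounded functions with such a spectrum satisfy Bernstein's inequality $\|\partial_vg\|_\infty\le\omega\|v\|\|g\|_\infty$. Iterating it gives (2.2). □

For $x\in\mathbb R^n$, define $\tilde F_i(x)=\mathbb E[\tilde\ell_i(A_i(\xi)x,\xi)]$ and $G_\lambda=\sum_i\lambda_i\tilde F_i$. By (2.1), (2.2) and Hölder's inequality,

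$$|D^kG_\lambda(x)[u_1,\dots,u_k]|\le k!\,\omega^{k-1}\prod_j\|u_j\|,\qquad k\ge1.\tag{2.3}$$

In particular, $G_\lambda$ is $1$-Lipschitz. It is also convex, and $G_\lambda(0)=0$. We remove the constraint by introducing

$$\varphi_\lambda(s)=\min_{x\in\mathbb R^n}\Big\{sG_\lambda(x)+\tfrac12\|x\|^2\Big\},\qquad s\ge0.$$

The unique minimizer $x(s)$ is continuous in $s$ and is characterized by

$$x(s)=-s\nabla G_\lambda(x(s)).\tag{2.4}$$

Hence $\|x(s)\|\le s$.

**Lemma 2.3.** *Under (A1)–(A2), for every $\lambda\in\Delta$,*

$$\Big|V(\lambda)-\max_{1\le s\le S}\frac{\varphi_\lambda(s)-1/2}{s}\Big|\le2\varepsilon_1 .$$

*Proof.* Let $\tilde V=\min_XG_\lambda$, so that $|\tilde V-V(\lambda)|\le\varepsilon_1$. The quotient equals $\min_x\{G_\lambda(x)+(\|x\|^2-1)/(2s)\}$, which is at most $\tilde V$. If $\|x(s)\|=1$ for some $s\in[1,S]$, it equals $\tilde V$ at that $s$. Otherwise $\|x(1)\|\le1$ and continuity give $x(S)\in X$, and the quotient at $S$ is at least $\tilde V-1/(2S)$. □

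## 3 Expansion of the Optimal Values

The Taylor series of $\varphi_\lambda$ at $0$ need not converge on $[1,S]$. We show that a number of its coefficients independent of $n$ and $m$ still determines $\varphi_\lambda$ there within $\varepsilon_1$.

**Theorem 3.1.** *Suppose that (A1)–(A2) hold. Put $\tau=1/(4\omega)$ and $h=\tau^2/(2048S)$. Then every $\varphi_\lambda$ extends holomorphically to*

$$\Omega=\{s\in\mathbb C:\operatorname{dist}(s,[0,S])<h\},$$

*and $|\varphi_\lambda|\le6S^2$ on $\Omega$.*

*Proof.* Fix $s_0\in[0,S]$ and let $x_0=x(s_0)$. For complex $u_j$, (2.3) holds with an extra factor $2^{k/2}$. The Taylor series at $x_0$ therefore extends $w\mapsto G_\lambda(x_0+w)$ holomorphically to a neighborhood of $\{w\in\mathbb C^n:\|w\|\le\tau\}$. On this ball its gradient $g$ satisfies

$$\|g(w)\|\le\sqrt2\sum_{k\ge1}k(\sqrt2\,\omega\tau)^{k-1}\le4 .$$

Let $H=\nabla^2G_\lambda(x_0)$ and $\rho=\tau^2/(64S)$. For $\|w\|\le\rho$, Cauchy's estimates give $\|g(w)-g(0)-Hw\|\le8\rho^2/\tau^2$. By convexity, $\|(I+s_0H)^{-1}\|\le1$.

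Since $x_0=-s_0g(0)$, the equation $x_0+w+sg(w)=0$ is equivalent to

$$w=\Phi_s(w):=-(I+s_0H)^{-1}\big[s_0(g(w)-g(0)-Hw)+(s-s_0)g(w)\big].$$

For $|s-s_0|<h$ and $\|w\|\le\rho$,

$$\|\Phi_s(w)\|\le8S\rho^2/\tau^2+4h=\rho/4 .$$

By Cauchy's estimate, $\Phi_s$ is a $\frac12$-contraction of the closed ball of radius $\rho/2$. Its iterates from $0$ converge uniformly in $s$. Thus the fixed point $w(s)$ is holomorphic, and it is real for real $s$. By (2.4), $x_0+w(s)=x(s)$ for real $s\ge0$ in the disc $|s-s_0|<h$. Consequently,

$$sG_\lambda(x_0+w(s))+\tfrac12(x_0+w(s))^\top(x_0+w(s))$$

extends $\varphi_\lambda$ to this disc, with modulus at most $\frac32(S+1)^2\le6S^2$. The extensions to two overlapping discs agree on a real interval, and hence on the whole overlap. □

We next describe the Taylor coefficients.

**Definition 3.2.** A *labelled tree* $\mathsf T$ is a rooted tree in which the children of every vertex are ordered and every vertex $v$ has a label $i(v)\in\{1,\dots,m\}$. Let $|\mathsf T|$ be its number of vertices and $d_v$ the number of children of $v$. If the root has label $i$ and subtrees $\mathsf T_1,\dots,\mathsf T_d$, define recursively

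$$y(\mathsf T)=D^{d+1}\tilde F_i(0)[\,\cdot\,,y(\mathsf T_1),\dots,y(\mathsf T_d)],\qquad \mu(\mathsf T)=D^{d}\tilde F_i(0)[y(\mathsf T_1),\dots,y(\mathsf T_d)].$$

Put $K=\lceil e^{4S/h}\rceil$, so that $\log K=O(r^2\varepsilon^{-4})$. Let $\mathcal T$ be the set of labelled trees with $2\le|\mathsf T|\le K$. There are at most $4^k$ ordered rooted trees with $k$ vertices, so $|\mathcal T|\le(8m)^K$.

**Theorem 3.3.** *There are explicit weights $w_{\mathsf T}(s,\lambda)$, independent of $n$ and of the distribution, and a constant $\Lambda=\Lambda(r,\varepsilon)$ with the following property. Under (A1)–(A2), for all $s\in[1,S]$ and $\lambda\in\Delta$,*

$$\Big|\varphi_\lambda(s)-\sum_{\mathsf T\in\mathcal T}w_{\mathsf T}(s,\lambda)\mu(\mathsf T)\Big|\le\varepsilon_1,\qquad \sum_{\mathsf T\in\mathcal T}|w_{\mathsf T}(s,\lambda)|\le\Lambda .$$

*Proof.* Write $\lambda^{\mathsf T}=\prod_v(\lambda_{i(v)}/d_v!)$. The preceding proof shows that $x(s)$ is holomorphic near $0$. Expanding (2.4) and comparing coefficients inductively, we find that the coefficient of $s^k$ in $x(s)$ is $(-1)^k\sum_{|\mathsf T|=k}\lambda^{\mathsf T}y(\mathsf T)$. Since $\varphi_\lambda'(s)=G_\lambda(x(s))$, the Taylor coefficients of $\varphi_\lambda$ at $0$ are $a_0=a_1=0$ and

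$$a_k=\frac{(-1)^{k-1}}k\sum_{|\mathsf T|=k}\lambda^{\mathsf T}\mu(\mathsf T),\qquad k\ge2.\tag{3.1}$$

Fix $s\in[1,S]$. As in [1], we change variables by a logarithm:

$$\eta=h/2,\qquad b=1-e^{-1-s/\eta},\qquad \psi(z)=-\eta\log(1-bz).$$

For $|z|<1$ we have $-\eta<\operatorname{Re}\psi(z)<s+\eta$ and $|\operatorname{Im}\psi(z)|<\pi\eta/2$, so $\psi(z)\in\Omega$. Also $\psi(0)=0$. The point $z_s=(1-e^{-s/\eta})/b\in(0,1)$ satisfies $\psi(z_s)=s$ and $1-z_s\ge\frac12e^{-S/\eta}$.

By Theorem 3.1, all Taylor coefficients of $\varphi_\lambda\circ\psi$ are bounded by $6S^2$. Its Taylor polynomial of degree $K$, evaluated at $z_s$, therefore differs from $\varphi_\lambda(s)$ by at most

$$\frac{6S^2z_s^{K+1}}{1-z_s}\le12S^2e^{S/\eta}\exp\big(-\tfrac12e^{S/\eta}\big)\le\varepsilon_1 .$$

Here we used $K\ge e^{2S/\eta}$ and $S/\eta\ge4096S^2$.

The value of this polynomial is $\sum_{k\le K}c_k(s)a_k$, where $c_k(s)$ is the value at $z_s$ of the Taylor polynomial of degree $K$ of $\psi^k$. Since $|\psi|\le S+1$, we have $|c_k(s)|\le(K+1)(S+1)^k$. By (3.1), we may take $w_{\mathsf T}=(-1)^{k-1}c_k(s)\lambda^{\mathsf T}/k$ for $|\mathsf T|=k$, and $\Lambda=K(K+1)(4S+4)^K$. □

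## 4 Sample Sizes for the Gap Function and the Pareto Front

We now estimate $\mu(\mathsf T)$, replacing each expectation in Definition 3.2 by an average over its own batch. The intermediate vectors will be far from $y(\mathsf T)$, but Lipschitz functions of them will concentrate.

For a random vector $Y$, write $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$ and

$$|Y|_p=\sup_{\|u\|=1}\|\langle u,Y\rangle\|_{L^p},\qquad \operatorname{osc}_p(Y)=\sup_{g\ 1\text{-Lipschitz}}\|g(Y)-\mathbb Eg(Y)\|_{L^p}.$$

**Lemma 4.1.** *Let $\bar Y$ be the average of $B\le n$ independent copies of $Y\in\mathbb R^n$, and put $\kappa=n/B$. The following hold with an absolute constant $C$.*

(a) *$\|\bar Y\|_{L^p}\le C\sqrt\kappa\,|Y|_p$ for $p=2,4$.*

(b) *If $\|Y\|\le\sigma\sqrt n$ and $\mathbb E\exp(|\langle u,Y\rangle|/\sigma)\le2$ for all unit $u$, then*

$$\operatorname{osc}_p(\bar Y)\le C\sigma\sqrt\kappa\,(p/B)^{1/4},\qquad 1\le p\le B.$$

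*Proof.* (a) We have $\|\mathbb EY\|\le|Y|_p$, and each coordinate of $\bar Y-\mathbb EY$ has $L^p$ norm at most $C|Y|_p/\sqrt B$. Sum the squared coordinates and use the triangle inequality in $L^{p/2}$.

(b) Let $g$ be $1$-Lipschitz. As $\bar Y$ is bounded, we may assume that $g$ is bounded. For every $\eta>0$, the regularization of Lasry and Lions [8] gives a $1$-Lipschitz differentiable function $g_\eta$ with $|g-g_\eta|\le\eta$ and with a $(1/\eta)$-Lipschitz gradient.

Consider the Doob martingale of $g_\eta(\bar Y)$. Its $j$th difference $D_j$ is $g_j(Y_j/B)$ minus its conditional mean, where

$$g_j(z)=\mathbb E\Big[g_\eta\Big(z+B^{-1}\sum_{l\ne j}Y_l\Big)\,\Big|\,Y_1,\dots,Y_{j-1}\Big].$$

The vector $\nabla g_j(0)$ has norm at most $1$ and is independent of $Y_j$. Moreover,

$$\big|g_j(Y_j/B)-g_j(0)-\langle\nabla g_j(0),Y_j\rangle/B\big|\le\frac{\sigma^2\kappa}{2\eta B}.$$

Hence, conditionally on the past, $\mathbb E\exp(|D_j|/b)\le2$ with $b=C(\sigma+\sigma^2\kappa/\eta)/B$. Expanding the exponential gives the conditional bound $\mathbb Ee^{tD_j}\le e^{t^2b^2}$ for $|t|\le1/b$.

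With $t=\sqrt{p/B}/b$ we obtain $\mathbb E\exp(t|\sum_jD_j|)\le2e^p$, and so $\|\sum_jD_j\|_{L^p}\le2b\sqrt{pB}$. Therefore

$$\operatorname{osc}_p(\bar Y)\le2\eta+C\sqrt{p/B}\,(\sigma+\sigma^2\kappa/\eta).$$

Take $\eta=\sigma\sqrt\kappa\,(p/B)^{1/4}$. □

We now define the estimator of $\mu(\mathsf T)$. Form $K$ disjoint batches of $B\le n$ observations, and assign distinct batches to the vertices of $\mathsf T$. Different trees reuse the same batches. Let $M\ge1$, and let $\Pi$ be the projection onto the ball of radius $M$ in $\mathbb R^r$.

Consider a vertex other than the root, with label $i$ and $d$ children. Write $A=A_i(\xi)$ and $\tilde\ell=\tilde\ell_i(\cdot,\xi)$. For $z=(z_1,\dots,z_d)$, set

$$Y(z)=1_{\{\|A\|_F\le M\sqrt n\}}\,A^\top D^{d+1}\tilde\ell(0)[\,\cdot\,,\Pi Az_1,\dots,\Pi Az_d].$$

At the root use instead $Y(z)=D^d\tilde\ell(0)[\Pi Az_1,\dots,\Pi Az_d]$, regarded as the first coordinate of a vector. Proceeding from the leaves, let $\hat y_v$ be the average of $Y(z)$ over the batch of $v$, where $z$ lists the vectors computed at the children of $v$. The value at the root is $\hat\mu(\mathsf T)$.

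In the rest of this section, constants depend only on $r$ and $\varepsilon$.

**Proposition 4.2.** *Under (A1)–(A2), for $\mathsf T\in\mathcal T$, $\kappa=n/B\ge1$ and $1\le p\le B$,*

$$|\mathbb E\hat\mu(\mathsf T)-\mu(\mathsf T)|\le C\kappa^K/M,\qquad \operatorname{osc}_p(\hat\mu(\mathsf T))\le C(M^K\sqrt\kappa)^K(p/B)^{1/4}.$$

*Proof.* Define $Y^0(z)$ and $y^0_v$ in the same way, without $\Pi$ and without the indicator. By multilinearity and independence of the batches, the root value of $y^0$ has mean $\mu(\mathsf T)$.

From (2.1), (2.2) and Hölder's inequality we obtain

$$|Y(z)|_4+|Y^0(z)|_4\le C\prod_l\|z_l\|,\tag{4.1}$$

$$|Y(z)-Y(z')|_2\le C\sum_l\|z_l-z_l'\|\prod_{j\ne l}\min\{M,\|z_j\|+\|z'_j\|\},\tag{4.2}$$

$$|Y(z)-Y^0(z)|_2\le CM^{-1}\prod_l(1+\|z_l\|^2).\tag{4.3}$$

For (4.2), change one argument at a time and use that $\Pi$ is nonexpansive. For (4.3), use $\|t-\Pi t\|\le\|t\|^2/M$ and $1_{\{\|A\|_F>M\sqrt n\}}\le\|A\|_F/(M\sqrt n)$. Each moment of $\|A\|_F/\sqrt n$ is bounded independently of $n$, by (2.1) applied to the columns of $A$.

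Let $k_v$ be the size of the subtree rooted at $v$. Quantities computed at different children of $v$ are independent of each other and of the batch of $v$. We condition on them and apply Lemma 4.1(a). By (4.1) and induction,

$$\|\hat y_v\|_{L^4}+\|y_v^0\|_{L^4}\le C\kappa^{k_v/2}.$$

Similarly, (4.2) and (4.3) give, with $l$ and $j$ ranging over the children of $v$,

$$\|\hat y_v-y^0_v\|_{L^2}\le C\sqrt\kappa\Big(\sum_l\|\hat y_l-y_l^0\|_{L^2}\prod_{j\ne l}\kappa^{k_j/2}+\frac{\kappa^{k_v-1}}M\Big).$$

By induction this is at most $C\kappa^{k_v}/M$, which proves the first assertion.

For every fixed $z$, the vector $Y(z)$ satisfies the hypotheses of Lemma 4.1(b) with $\sigma=CM^K$. If $g$ is $1$-Lipschitz, then $z\mapsto\mathbb Eg(\bar Y(z))$ is $CM^K\sqrt\kappa$-Lipschitz in each argument, by (4.2) and Lemma 4.1(a). Center $g(\hat y_v)$ first conditionally on the children, and then integrate out the children one at a time. This yields

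$$\operatorname{osc}_p(\hat y_v)\le CM^K\sqrt\kappa\Big((p/B)^{1/4}+\sum_l\operatorname{osc}_p(\hat y_l)\Big).$$

The tree has at most $K$ levels, so the second assertion follows. □

Let $F^N$ be the ordinary sample average approximation of $F$. Our estimators are

$$\hat V(\lambda)=\max_{1\le s\le S}\frac1s\Big(\sum_{\mathsf T\in\mathcal T}w_{\mathsf T}(s,\lambda)\hat\mu(\mathsf T)-\frac12\Big),$$

$$\hat\theta(x)=\min_{\lambda\in\Delta}\{\lambda^\top F^N(x)-\hat V(\lambda)\},\qquad \hat{\mathcal U}=\{z:\lambda^\top z\ge\hat V(\lambda)\ \text{for all }\lambda\in\Delta\}.$$

**Theorem 4.3.** *Let $r\ge1$ and $\varepsilon\in(0,1)$. There are $C=C(r,\varepsilon)$ and $\gamma=\gamma(r,\varepsilon)\ge\exp(-C_0r^2\varepsilon^{-4})$, with $C_0$ absolute, such that the following holds. Let $\delta\in(0,1)$, $L=\log(2m/\delta)$ and*

$$N\ge C\,(n^{1-\gamma}L^{\gamma}+L).$$

*With parameters depending only on $n,m,r,\varepsilon,\delta$, for every problem (1.1) satisfying (A1)–(A2) and every fixed $x\in X$, with probability at least $1-\delta$,*

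$$|\hat\theta(x)-\theta(x)|\le\varepsilon\qquad\text{and}\qquad \mathcal U+\varepsilon\mathbf 1\subset\hat{\mathcal U}\subset\mathcal U-\varepsilon\mathbf 1 .$$

*Proof.* Put $p=\log(2(8m)^K/\delta)\le CL$ and

$$\gamma=\frac1{8K^3},\qquad B=\lceil C_2n^{1-\gamma}p^\gamma\rceil,\qquad M=C_1\kappa^K,$$

where $C_1,C_2\ge1$ are chosen below. We may assume $n\ge C_2^{1/\gamma}p$. Otherwise, append zero columns to the matrices $A_i$ until this holds; that leaves $V$ unchanged and accounts for the term $L$ in the sample size. Then $p\le B\le n$, and the $KB$ required observations are available.

By Proposition 4.2, a large $C_1$ makes the bias of each $\hat\mu(\mathsf T)$ at most $\varepsilon_1/(2\Lambda)$. Since $p/B=\kappa p/n$ and $\kappa\le C_2^{-1}(n/p)^\gamma$, we also have

$$\operatorname{osc}_p(\hat\mu(\mathsf T))\le C'\kappa^{2K^3}(p/n)^{1/4}\le C'C_2^{-2K^3},$$

with $C'$ independent of $C_2$. Choose $C_2$ so that this is at most $\varepsilon_1/(2e\Lambda)$. Markov's inequality gives

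$$\mathbb P\big(|\hat\mu(\mathsf T)-\mu(\mathsf T)|>\varepsilon_1/\Lambda\big)\le e^{-p}.$$

Take a union bound over $\mathcal T$, and apply Theorem 3.3 and Lemma 2.3. With probability at least $1-\delta/2$,

$$\sup_{\lambda\in\Delta}|\hat V(\lambda)-V(\lambda)|\le4\varepsilon_1 .$$

Finally, $|f_i(x,\xi)|\le\|A_i(\xi)x\|$. Bernstein's inequality for subexponential variables therefore gives $\max_i|F_i^N(x)-F_i(x)|\le\varepsilon_1$ with probability at least $1-\delta/2$. Both conclusions follow from Lemma 2.1. □

**Remark 4.4.** Let $r$ be fixed and $\log m=o(n)$. If $\varepsilon$ and $\delta$ tend to zero slowly enough, Theorem 4.3 gives estimators of the gap and the front that use $o(n)$ samples and are consistent uniformly under (A1)–(A2). The point $x$ must be chosen independently of the sample. A bound uniform in $x$ would allow one to solve (1.1), which the next section rules out.

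## 5 Lower Bounds on the Sample Size

We call the gap *$\varepsilon$-estimable* on a class if some estimator is within $\varepsilon$ of $\theta(0)$ with probability at least $2/3$ for every problem in the class. We use the standard comparison of two random families of problems. Suppose that their values of $\theta(0)$ lie in two sets more than $2\varepsilon$ apart, up to events of probability $o(1)$. If the total variation distance between the two laws of the sample tends to zero, then the gap is not $\varepsilon$-estimable for large $n$. Examples with $m=r=1$ extend to all $m$ and $r$, by repeating the objective and adding zero rows.

Let $\Sigma_n=\{\pm n^{-1/2}\}^n$. For independent uniform $v,v'\in\Sigma_n$,

$$\mathbb E\exp(tn\langle v,v'\rangle^2)\le(1-2t)^{-1/2},\qquad 0\le t<1/2.\tag{5.1}$$

For a law $\nu$ on $\mathbb R$ and a unit vector $w$, let $P_{\nu,w}$ be the law of $Zw+(I-ww^\top)g$, where $Z\sim\nu$ and $g\sim\mathcal N(0,I)$ are independent. We denote the standard Gaussian law in any dimension by $Q$. Suppose that $\phi=d\nu/dQ\in L^2(Q)$, and let $c_k=\int H_k\,d\nu$, where $H_k$ are the orthonormal Hermite polynomials. Then $P_{\nu,w}$ has density $\phi(\langle a,w\rangle)$ with respect to $Q$, and Mehler's formula gives

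$$\mathbb E_Q[\phi(\langle a,w\rangle)\phi(\langle a,w'\rangle)]=\sum_{k\ge0}c_k^2\langle w,w'\rangle^k.\tag{5.2}$$

This is at most $1+C_\nu|\langle w,w'\rangle|$. If $\nu$ is symmetric with variance $1$, it is at most $1+C_\nu\langle w,w'\rangle^4$.

To check (A2) we use one observation. If each $|\langle a,u\rangle|$, $\|u\|=1$, is bounded by $\sqrt3+|g|$ for a centered Gaussian $g$ of variance at most $1$, then $A=a^\top/4$ satisfies (A2). Indeed, $e^{\sqrt3/4}\,\mathbb Ee^{|g|/4}<2$.

**Proposition 5.1.** *Let $r=1$, $n\to\infty$ and $N=o(n)$.*

(i) *For every rule $\hat x\in X$ there are problems satisfying (A1)–(A2) for which $\mathbb P(\theta(\hat x)\le1/8)\to0$. For these problems $\theta(0)=1/4$, while $\theta_N(0)\to\infty$ in probability.*

*Moreover, for large $n$ the gap is not $\frac1{200}$-estimable in any of the following cases, all other assumptions being retained:*

(ii) *$\log m\ge cn$ for a fixed $c>0$;*

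(iii) *convexity is omitted from (A1);*

(iv) *the ball $X$ is replaced by a suitable known polytope contained in it.*

*Proof.* (i) Take $f(x,a)=\langle a,x\rangle/4$ with $a\sim\mathcal N(v,I)$ and $v$ uniform on $\Sigma_n$. Then $\theta(x)=(1+\langle v,x\rangle)/4$. Given the sample, the coordinates of $v$ are independent with means $n^{-1/2}\tanh Y_j$, where $Y_j=Nn^{-1/2}\bar a_j$ and $\bar a$ is the sample mean. Since $\mathbb EY_j^2=N/n+(N/n)^2$,

$$\mathbb E\langle v,\hat x\rangle^2\le N/n+(N/n)^2+1/n\to0.$$

The same bound holds for some fixed $v$. Also $\theta_N(0)=\|\bar a\|/4\to\infty$ in probability.

(ii) Take $f_i=a_ix_1$ with independent $a_i\in\{\pm\frac12\}$. If all means are $1/4$, then $\theta(0)=1/4$. If one uniformly chosen mean is changed to $0$, then $\theta(0)=0$. The $\chi^2$ divergence of the second sample law from the first is $((4/3)^N-1)/m\to0$.

(iii) Take $f=-|\langle a,x\rangle|/4$. If $a\sim Q$, then $4\theta(0)=\sqrt{2/\pi}$. If $a\sim P_{\nu,v}$ with $\nu$ uniform on $[-\sqrt3,\sqrt3]$, then $4\theta(0)\ge\sqrt3/2$. For uniform $v\in\Sigma_n$, (5.1) and (5.2) bound the $\chi^2$ divergence by $(1-2C_\nu N/n)^{-1/2}-1\to0$.

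(iv) Take $f=-\langle a,x\rangle/4$ with $a\sim\mathcal N(v,I)$. Let $\mathcal C$ be a list of $\lceil e^{n/16}\rceil$ independent uniform points of $\Sigma_n$. Compare $v$ uniform on $\mathcal C$ with $v$ uniform on $\Sigma_n$. The squared $L^2(Q)$ distance between the two sample densities has mean at most $e^{N-n/16}$. Fix a list for which this bound holds, and let $X=\operatorname{conv}(\mathcal C\cup\{0\})$. In the first case $\theta(0)=1/4$. In the second, Hoeffding's inequality gives $\theta(0)\le1/8$ except with probability $|\mathcal C|e^{-n/8}\to0$. □

For the remaining bounds we need to measure how much a sample reveals about a hidden direction. Let $d\ge2$ and write $q=\langle v,v'\rangle$. For a probability measure $\pi$ on $\Sigma_d$, put

$$\mathcal E(\pi)=\frac1d\Big(\log d+\log\iint e^{dq^2/8}\,d\pi(v)\,d\pi(v')\Big).$$

This definition gives

$$\iint 1_{\{q^2>64\mathcal E(\pi)\}}\,e^{dq^2/16}\,d\pi\,d\pi\le e^{-4d\mathcal E(\pi)}\iint e^{dq^2/8}\,d\pi\,d\pi\le d^{-4}.\tag{5.3}$$

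**Lemma 5.2.** *Let $v$ be uniform on $\Sigma_d$ and independent of a random parameter $u$. Suppose that the data have densities $p_{u,v}$ with respect to $Q$ satisfying*

$$\mathbb E_Q[p_{u,v}\,p_{u',v'}]\le\Gamma(u,u')\,e^{dq^2/8}.$$

*Then, with probability at least $1-2d^{-2}$, the posterior law $\pi$ of $v$ satisfies*

$$d\,\mathcal E(\pi)\le6\log d+\log\mathbb E\Gamma(u,u'),$$

*where $u'$ is an independent copy of $u$.*

*Proof.* Let $\bar p$ be the marginal density of the data. The event $\bar p<d^{-2}$ has probability at most $d^{-2}$. By Bayes' formula and (5.1),

$$\mathbb E\Big[1_{\{\bar p\ge d^{-2}\}}\iint e^{dq^2/8}\,d\pi\,d\pi\Big]\le d^2\,\mathbb E_{u,v,u',v'}\Big[e^{dq^2/8}\,\mathbb E_Q[p_{u,v}p_{u',v'}]\Big]\le\sqrt2\,d^2\,\mathbb E\Gamma .$$

Now apply Markov's inequality with the factor $d^2$. □

In particular, suppose that, given $v$, we have at most $N$ independent observations with laws $P_{\nu,v}$, where $\nu$ ranges over a fixed finite set of laws with densities in $L^2(Q)$. Since $(1+C|q|)^N\le\exp(2C^2N^2/d+dq^2/8)$, the lemma gives

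$$\mathcal E(\pi)\le C\Big(\frac{N^2}{d^2}+\frac{\log d}d\Big)\quad\text{with probability at least }1-2d^{-2}.\tag{5.4}$$

We can now show that the exponent in Theorem 4.3 must be exponentially small.

**Theorem 5.3.** *Let $\varepsilon>0$ be sufficiently small, and put $J=\lceil\varepsilon^{-1/6}\rceil$. For all large $n$, the gap is not $\varepsilon$-estimable under (A1)–(A2) from $N\le n^{1-2^{-J}}$ samples, even when $m=r=1$.*

*Proof.* We first construct the problems. Choose $J$ disjoint blocks of $d=\lfloor n/J\rfloor$ coordinates. Let $v_1,\dots,v_J$ be independent, with $v_j$ uniform on the copy of $\Sigma_d$ in block $j$. Put

$$w_j=(v_j-v_{j+1})/\sqrt2\quad(j<J),\qquad w_J=v_J,\qquad R=8J^2 .$$

Let $\nu$ be the law of $R\chi+g/\sqrt2$. Here $g$ is standard normal, and $\chi$ is independent of $g$, equals each of $\pm1$ with probability $1/(4R^2)$, and is otherwise $0$. This law is symmetric, has variance $1$, and has a bounded density with respect to $Q$.

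An observation has a type $j$, uniform on $\{0,\dots,J\}$, and a vector $a$. Its cost is a function of $t=\langle a,x\rangle$.

- For type $0$, $a\sim\mathcal N(v_1,I)$ and the cost is $-t/(4R)$.
- For type $j\ge1$, $a\sim P_{\nu,w_j}$ and the cost is $(|t|-\sqrt J)_+$.

This defines the family $\mathcal H_1$. The family $\mathcal H_0$ differs only in that $a\sim Q$ for type $J$. In both families we divide the costs by $4R$ and take $A=a^\top/(4R)$. Then (A1)–(A2) hold.

Next we compare the gaps. Let $\Psi=4R(J+1)F$ be the sum of the unscaled expected costs. Under $\mathcal H_1$, Jensen's inequality conditional on $\chi$ gives

$$\Psi(x)\ge-\frac{\langle v_1,x\rangle}{4R}+\frac1{2R^2}\sum_{j=1}^J\big(R|\langle w_j,x\rangle|-\sqrt J\big)\ge-\frac1{16R\sqrt J},$$

because $\sum_j|\langle w_j,x\rangle|\ge|\langle v_1,x\rangle|/\sqrt2$. Under $\mathcal H_0$, take the unit vector $x=J^{-1/2}\sum_jv_j$, which is orthogonal to $w_1,\dots,w_{J-1}$. Then $\langle a,x\rangle$ is standard normal for every type $j\ge1$, and for large $J$,

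$$\Psi(x)\le-\frac1{4R\sqrt J}+Je^{-J/2}\le-\frac3{16R\sqrt J}.$$

The values of $\theta(0)=-\min_XF$ in the two families are thus at least $cJ^{-11/2}$ apart, with $c>0$ absolute. This exceeds $2\varepsilon$ for small $\varepsilon$.

It remains to compare the samples. We give the estimator a data set $\mathcal D_j$ of $N$ observations of each type $j$, from which the original sample can be simulated. The joint law of $\mathcal D_0,\dots,\mathcal D_{J-1}$ is the same in both families. Let $\pi_j$ be the posterior of $v_j$ given $\mathcal D_0,\dots,\mathcal D_{j-1}$, and put $\mathcal E_j=\mathcal E(\pi_j)$. Constants may now depend on $J$.

With $\alpha=n^{-2^{-J}}$, (5.4) gives $\mathcal E_1\le C(\alpha^2+n^{-1}\log n)$ with probability $1-o(1)$.

Given the earlier data, $(v_j,v_{j+1})$ has law $\pi_j\otimes\text{uniform}$. For two independent draws, write $q_j=\langle v_j,v_j'\rangle$, so that $\langle w_j,w_j'\rangle=(q_j+q_{j+1})/2$ for $j<J$. By (5.2), the two densities of $\mathcal D_j$ have inner product at most $\exp(CN(q_j^4+q_{j+1}^4))$. For large $n$ we have $CN\le d/16$, so (5.3) gives

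$$\iint e^{CNq_j^4}\,d\pi_j\,d\pi_j\le e^{C'N\mathcal E_j^2}+d^{-4}.\tag{5.5}$$

Apply Lemma 5.2 conditionally, with $u=v_j$, $v=v_{j+1}$ and $\Gamma=e^{CNq_j^4}$. With probability $1-o(1)$,

$$\mathcal E_{j+1}\le C(\mathcal E_j^2+n^{-1}\log n).$$

By induction, $\mathcal E_J\le C(\alpha^{2^J}+n^{-1}\log n)\le Cn^{-1}\log n$ with probability $1-o(1)$.

On this event, (5.2) and (5.5) with $j=J$ bound the conditional $\chi^2$ divergence between the two laws of $\mathcal D_J$ by

$$e^{C'N\mathcal E_J^2}-1+d^{-4}\to0 .$$

The total variation distance between the sample laws therefore tends to zero. □

Finally, exponential tails are the exact threshold for a polynomial saving among tails of the form $\exp(-t^\beta)$.

**Theorem 5.4.** *Let $0<\beta<1$. Keep (A1), and replace (A2) by $\mathbb E\exp(\|A_i(\xi)u\|^\beta)\le2$ for all unit $u$. There is $\varepsilon_\beta>0$ such that, for every $\gamma>0$ and all large $n$, the gap is not $\varepsilon_\beta$-estimable from $N\le n^{1-\gamma}$ samples, even when $m=r=1$.*

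*Proof.* We may assume $\gamma<1/2$. Fix $b\in(\beta,1)$. We start from the classical pair of probability densities proportional to

$$e^{-|t|^b}\big(1\pm\cos(|t|^b\tan(\pi b/2))\big).$$

They have the same moments. Indeed, they are symmetric, and for every integer $j\ge0$,

$$\int_0^\infty t^{2j}e^{-t^b}\cos(t^b\tan(\pi b/2))\,dt=\frac1b\,\Gamma\Big(\frac{2j+1}b\Big)\operatorname{Re}\big(1-\mathrm i\tan(\pi b/2)\big)^{-(2j+1)/b}=0 .$$

Write $t_-=\max\{-t,0\}$. Translate both laws by one large constant, chosen so that $\mathbb EZ>\mathbb EZ_-$ for both laws while the two values of $\mathbb EZ_-$ differ. This is possible because the second derivative of that difference with respect to the translation is the difference of the densities, which does not vanish identically on any half-line.

Fix an integer $k\ge4/\gamma$. The mean of an integrable random vector lies in the convex hull of its range. We can therefore replace each law by a finitely supported one, preserving the integrals of $t,\dots,t^k$, $t_-$ and $e^{|t|^\beta}$. Convolve both with $\mathcal N(0,\sigma^2)$, where $\sigma<1$ is small and independent of $k$. This changes $\mathbb EZ_-$ by at most $\sigma$. We obtain laws $\nu_0,\nu_1$ with the following properties:

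- their densities $\phi_0,\phi_1$ lie in $L^2(Q)$, and their first $k$ moments agree;
- both satisfy $\mathbb EZ>\mathbb EZ_-$, and their values of $\mathbb EZ_-$ differ by at least a positive constant depending only on $\beta$;
- for $a\sim P_{\nu_j,v}$ and every unit $u$, $\mathbb E\exp(|\langle a,u\rangle|^\beta)\le C_\beta$.

By Jensen's inequality, $A=c_\beta a^\top$ satisfies the weakened tail assumption for some $c_\beta>0$. Take the convex, positively homogeneous loss $\ell(t)=(t_--t)/2$. Again by Jensen's inequality, $F(x)\ge F(\langle x,v\rangle v)$. Minimizing along $v$ gives

$$\theta(0)=c_\beta(\mathbb EZ-\mathbb EZ_-)/2 .$$

The two gaps thus differ by more than $2\varepsilon_\beta$, for some $\varepsilon_\beta>0$ independent of $k$.

Let $v$ be uniform on $\Sigma_n$, and change the observations from $P_{\nu_0,v}$ to $P_{\nu_1,v}$ one at a time. At a given step, let $\pi$ be the posterior of $v$ given the other $N-1$ observations. Constants may now depend on $k$. By (5.4), $\mathcal E(\pi)\le Cn^{-2\gamma}$ with probability at least $1-2n^{-2}$.

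The two conditional densities of the remaining observation differ by $\int(\phi_1-\phi_0)(\langle a,v\rangle)\,d\pi(v)$. The Hermite coefficients of $\phi_1-\phi_0$ vanish up to order $k$. By Mehler's formula and (5.3), the squared $L^2(Q)$ norm of this difference is at most

$$C\iint|q|^{k+1}\,d\pi\,d\pi\le C(n^{-\gamma(k+1)}+n^{-4})\le Cn^{-4}.$$

Each step therefore changes the sample law by $O(n^{-2})$ in total variation. The total change is $O(N/n^2)\to0$. □

## 6 Conclusions

On the Euclidean ball and under (A1)–(A2), the gap at a given point and the Pareto front can be estimated at sample sizes where the problem cannot be solved in the worst case. For fixed $r$ and small $\varepsilon$, $o(n)$ samples suffice if and only if $\log m=o(n)$. For fixed $m$ as well, the best exponent in a sample size $n^{1-\gamma}$ satisfies

$$\exp(-C_0r^2\varepsilon^{-4})\le\gamma\le2^{-\varepsilon^{-1/6}}.$$

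The constants in Theorem 4.3 are very large, and we do not propose the estimator as a practical method. We have not determined the exact power of $1/\varepsilon$ in the exponent. We also leave open whether $o(n)$ samples suffice under heavier tails, where Theorem 5.4 excludes only a polynomial saving.

## References

[1] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, Cham, 2016.

[2] J.C. Butcher, Coefficients for the study of Runge–Kutta integration processes, *J. Austral. Math. Soc.* 3 (1963) 185–201.

[3] D. Carmon, R. Livni and A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, arXiv:2311.05398, 2023.

[4] I. Diakonikolas, D.M. Kane and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, in: *IEEE Symposium on Foundations of Computer Science*, 2017, pp. 73–84.

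[5] J. Fliege and H.F. Xu, Stochastic multiobjective optimization: sample average approximation and applications, *J. Optim. Theory Appl.* 151 (2011) 135–162.

[6] W. Kong, E. Brunskill and G. Valiant, Sublinear optimal policy value estimation in contextual bandits, in: *International Conference on Artificial Intelligence and Statistics*, 2020.

[7] W. Kong and G. Valiant, Estimating learnability in the sublinear data regime, in: *Advances in Neural Information Processing Systems*, 2018.

[8] J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* 55 (1986) 257–266.

[9] J.N. Lee, W. Kong, A. Pacchiano, V. Muthukumar and E. Brunskill, Estimating optimal policy value in general linear contextual bandits, arXiv:2302.09451, 2023.

[10] Y. Li, L. Wang and X. Chen, An adaptive projected-gradient algorithm for sample-average approximations of stochastic multi-objective optimization, arXiv:2609.02722, 2026.

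[11] C.G. Liu, K.F. Ng and W.H. Yang, Merit functions in vector optimization, *Math. Program.* 119 (2009) 215–237.

[12] W.-K. Mak, D.P. Morton and R.K. Wood, Monte Carlo bounding techniques for determining solution quality in stochastic programs, *Oper. Res. Lett.* 24 (1999) 47–56.

[13] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994) 451–463.

[14] P. Súkeník and C.H. Lampert, Generalization in multi-objective machine learning, arXiv:2208.13499, 2022.

[15] H. Tanabe, E.H. Fukuda and N. Yamashita, New merit functions for multiobjective optimization and their properties, arXiv:2010.09333, 2020.

[16] Y. Zhao, L. Chen and X. Yang, A sample average approximation method based on a gap function for stochastic multiobjective optimization problems, *Pac. J. Optim.* 17 (2021) 681–694.
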